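# How Far Monotonicity Goes: Regret Under Decreasing Differences of Q* Is Subexponential but Not Polynomial in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone policies in operations are usually derived from decreasing differences. In one-stage problems, this property also gives $\widetilde O(\sqrt T)$ regret without smoothness. We ask what it gives in an episodic Markov decision process with $H$ stages, $S$ totally ordered states and $K$ ordered actions, when it is assumed only of the optimal action-value function $Q^*$.

A monotone optimal policy alone allows regret of order $K^{H/2}\sqrt T$. We prove that decreasing differences reduces this to $(HK\log T)^{O(\sqrt H)}\sqrt{T\log S}$, with unknown transitions and no simulator. The algorithm comes from minimax duality and is not computationally efficient.

We also prove that polynomial dependence on the horizon is impossible. With two actions, known transitions and $\log S=O(H)$, regret can remain linear for $\exp(\exp(\Omega(\sqrt{\log H})))$ episodes, which exceeds every quasi-polynomial in $H$. The hard instances are built from Reed–Muller codes. Our upper and lower bounds do not match.

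*Key words:* reinforcement learning; monotone policies; decreasing differences; regret; locally decodable codes

## 1. Introduction

Extra insulation is worth more to a meal-kit shipment when the trip is hotter or longer. Gong and Johnson (n.d.) express this as decreasing differences of the expected penalty in an ordered context and an ordered action. With finitely many actions and i.i.d. contexts, they obtain $\widetilde O(\sqrt T)$ regret without a parametric model or smoothness. When decreasing differences is dropped, they prove a $T^{2/3}$ lower bound.

The same property is central to sequential decisions, such as when to re-ice a shipment, replace a machine or admit a customer. The usual structural argument shows that $Q^*$ has decreasing differences and concludes that a monotone policy is optimal. Does this property also make the policy easy to learn?

The difficulty is that $Q^*$ can be sampled only by acting optimally at every later stage. A late mistake biases the comparisons made at earlier stages, and the biased values need not have decreasing differences. Errors can therefore multiply from stage to stage.

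### 1.1. Contributions

We show that the resulting cost lies strictly between polynomial and exponential in the horizon.

1. **Decreasing differences removes the exponential cost.** Theorem 1 gives regret $(HK\log T)^{O(\sqrt H)}\sqrt{T\log S}$. It places no further condition on the transitions or on the values of suboptimal policies, and it allows any fixed sequence of initial states.

2. **The one-stage guarantee has no polynomial extension.** Theorem 2(a) rules out every bound of the form $\mathrm{poly}(H,\log S)\,T^{1-\epsilon}$ with fixed $\epsilon>0$, already for two actions and known transitions. Quasi-polynomial factors are ruled out as well.

3. **The exponent of $K$ grows as a power of $H$.** For a suitable $K$ growing with $H$, Theorem 2(b) shows that the coefficient of $\sqrt T$ is at least of order $K^{H^{1/35}}$. Theorem 1 bounds it by $K^{O(\sqrt H)}$ whenever $K\ge\max\{H,\log S,\log T\}$.

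### 1.2. Literature Review

**Structured dynamic programs.** The link between decreasing differences and monotone policies goes back to Serfozo (1976) and Topkis (1978); see also Puterman (1994, Section 4.7). Djonin and Krishnamurthy (2007) and Jiang and Powell (2015) build submodularity or monotonicity into convergent learning algorithms. Regret bounds in operations models have used convex costs (Agrawal and Jia 2022), one-sided feedback (Gong and Simchi-Levi 2024), or the ability to evaluate one policy from another's data (Zhang et al. 2025). We use none of these. Our closest predecessor is Gong and Johnson (n.d.), who treat $H=1$.

**Large state spaces.** General polynomial guarantees typically combine Bellman completeness with a condition that limits exploration (Jin et al. 2021, Xie et al. 2023). For a small policy class alone, importance sampling costs a factor exponential in $H$ (Kearns et al. 1999), and this can be necessary (Krishnamurthy et al. 2016, Jia et al. 2023). Weisz et al. (2021) prove an exponential lower bound for linear $Q^*$. Our construction shares their idea of shrinking the observable signal geometrically.

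**Techniques.** The upper bound uses the information-ratio method of Russo and Van Roy (2016), combined with minimax duality as in Bubeck et al. (2015). Its backward induction over fixed roll-in policies follows Bagnell et al. (2003). The lower bound uses local decoding of polynomials along lines (Beaver and Feigenbaum 1990, Katz and Trevisan 2000). The main new steps are Lemmas 3–5.

## 2. Model

There are $T$ episodes, each with $H$ stages. States lie in $[S]=\{1,\dots,S\}$ and actions in $[K]$, where $K\ge2$. At stage $h$, the learner sees $x_h$, chooses $a_h$, and observes a penalty in $[0,1]$ and the next state. Their joint law depends only on $(h,x_h,a_h)$ and is unknown. The initial states are an arbitrary sequence fixed in advance. Policies may be randomized and history dependent.

Let $Q_h^*(x,a)$ be the expected remaining penalty from taking action $a$ and then acting optimally. Set $V_h^*(x)=\min_aQ_h^*(x,a)$. The quantity $\mathrm{Regret}(T)$ is the total penalty minus the sum of $V_1^*$ over the initial states.

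ASSUMPTION 1 (Decreasing Differences). *For every $h$ and all actions $a<b$, the difference $Q_h^*(x,b)-Q_h^*(x,a)$ is nonincreasing in $x$.*

For $H=1$, this is Assumption 2 of Gong and Johnson.

Let $\pi_h^*(x)$ be the smallest optimal action, and define the gap $g_h(x,a)=Q_h^*(x,a)-V_h^*(x)\in[0,H]$. By telescoping (Kakade and Langford 2002), the expected penalty of any policy $\pi$ in one episode is

$$C(\pi)=V_1^*(x_1)+\mathbb E^\pi\sum_{h=1}^H g_h(x_h,a_h).\tag{1}$$

Split the gap as $g_h=g_h^++g_h^-$, where

$$g_h^+(x,a)=g_h(x,a)\mathbf 1\{\pi_h^*(x)>a\},\qquad g_h^-(x,a)=g_h(x,a)\mathbf 1\{\pi_h^*(x)<a\}.$$

LEMMA 1. *Under Assumption 1, $\pi_h^*$ and $g_h^+(\cdot,a)$ are nondecreasing, and $g_h^-(\cdot,a)$ is nonincreasing.*

Monotonicity of an optimal policy is not enough by itself. Consider a $K$-ary tree of depth $H$ in which one leaf has a lower expected penalty than the rest. Some optimal policy is constant in the state at each stage. Yet this is a bandit with $K^H$ arms, so its minimax regret is $\Omega(\min\{T,K^{H/2}\sqrt T\})$ (Auer et al. 2002).

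## 3. Regret Upper Bound

THEOREM 1. *Let $T\ge2$, $L=\lceil\log_2T\rceil$ and $B\in[H]$. There is an algorithm, depending only on $(S,K,H,T,B)$, such that every instance satisfying Assumption 1 has*

$$\mathbb E[\mathrm{Regret}(T)]\le O\Big(H^4L^{5/2}\,K^{B+2}\,(17BKL)^{\lceil H/B\rceil}\sqrt{T\log(S+1)}\Big),$$

*with an absolute implied constant. For $B=\lceil\sqrt H\rceil$, the bound is $(HKL)^{O(\sqrt H)}\sqrt{T\log(S+1)}$.*

With arbitrary initial states, some dependence on $\log S$ is necessary even for $H=1$ (Gong and Johnson, Theorem 6).

We divide the stages into consecutive blocks of length $B$, the last possibly shorter. Exhaustive exploration inside one block costs a factor $K^B$. Monotonicity of the gaps limits the growth of errors between blocks to a factor $O(BKL)$. By duality, it suffices to describe a learner that has a finitely supported prior.

### 3.1. Summaries and Plausible Actions

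Round each $g_h^\pm$ down to the grid $\{0\}\cup\{H2^{-k}:k\in[L]\}$. Call the result $\hat g_h^\pm$, and put $\hat g_h=\hat g_h^++\hat g_h^-$. Then

$$\hat g_h\le g_h\le2\hat g_h+H2^{-L}.\tag{2}$$

The *summary* of an instance is $Z=(\pi^*,\hat g^+,\hat g^-)$. By Lemma 1, it is determined by at most $3HKL$ thresholds. Its entropy is therefore at most $3HKL\log(S+1)$. We write $\pi^z$ and $\hat g^z$ for the policy and rounded gaps of a summary $z$.

Fix an episode, and condition on the past and the current initial state. Let $\mu$ be the posterior of $Z$; only summaries in its support are considered. Let $P_z^\pi$ be the trajectory law under $\pi$ given $Z=z$, and let $\bar P^\pi=\sum_z\mu(z)P_z^\pi$. These laws are mixtures and need not be Markov. Their expectations are written $\mathbb E_z^\pi$ and $\bar{\mathbb E}^\pi$.

Let $l_{h,a}(z)$ and $u_{h,a}(z)$ be the smallest and largest states at which $\pi_h^z$ plays $a$. If there are none, set them to $+\infty$ and $-\infty$.

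**Definition 1** Fix $0<\delta\le1/(8HK)$, and let $G_{H+1}$ contain all summaries. For $h=H,\dots,1$, define

$$\begin{aligned}
u_{h,a}&=\max\{x\in[S]\cup\{-\infty\}:\ \mu(z\in G_{h+1}:u_{h,a}(z)\ge x)\ge\delta\},\\
l_{h,a}&=\min\{x\in[S]\cup\{+\infty\}:\ \mu(z\in G_{h+1}:l_{h,a}(z)\le x)\ge\delta\},\\
G_h&=\{z\in G_{h+1}:\ l_{h,a}(z)\ge l_{h,a}\text{ and }u_{h,a}(z)\le u_{h,a}\text{ for all }a\}.
\end{aligned}$$

Action $a$ is *plausible* at $(h,x)$ if $x\in J_{h,a}:=[l_{h,a},u_{h,a}]$. A policy is plausible if it uses only plausible actions.

Each endpoint removes mass less than $\delta$, so $\mu(G_1)\ge1-2HK\delta$. If $z\in G_h$, then $\pi^z$ is plausible from stage $h$ on. In particular, every state has a plausible action. By backward induction, decreasing $\delta$ can only enlarge the sets $G_h$ and $J_{h,a}$.

### 3.2. The Exploration Policy

A few policies suffice to reach both ends of each interval.

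LEMMA 2. *For each nonempty $J=J_{h,a}$, there are plausible policies $\pi_1,\dots,\pi_L$ such that every plausible $\pi$ and every nondecreasing $f:[S]\to[0,H]$ satisfy*

$$\bar{\mathbb E}^\pi[f(x_h)\mathbf 1\{x_h\in J\}]\le2\sum_{k=1}^L\bar{\mathbb E}^{\pi_k}[f(x_h)\mathbf 1\{x_h\in J\}]+H2^{-L}.$$

*Another $L$ plausible policies do the same for nonincreasing $f$.*

We call these policies *roll-ins* for stage $h$. There are at most $2HKL$ in total. Fix a deterministic Markov plausible policy $\pi^0$. The exploration policy $\nu$ acts as follows.

1. Choose a roll-in uniformly, and follow it before its stage $h$.
2. From stage $h$ to the end of that block, choose uniformly among plausible actions.
3. Follow $\pi^0$ afterward.

Define

$$d(z)=\mathrm{TV}(P_z^\nu,\bar P^\nu),\qquad\eta^2=\sum_z\mu(z)d(z)^2,\qquad F(z)=\sup_{\pi\text{ plausible}}\bar{\mathbb E}^\pi\sum_h\hat g_h^z(x_h,a_h).$$

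The next lemma says that if $\nu$ reveals little about the summary, then all plausible policies have small gaps.

LEMMA 3. *Let $\Gamma=12H^3LK^{B+1}(17BKL)^{\lceil H/B\rceil}$. Every $z\in G_1$ satisfies*

$$F(z)\le\Gamma\big(d(z)+\eta/\sqrt\delta+2^{-L}\big).$$

In each episode, the learner draws $i\in[L]$ with probability $p_i$ proportional to $2^{-i}$. It then plays the policy $\nu$ built with $\delta_i=2^{-i}/(4HK)$.

## 4. Regret Lower Bounds

THEOREM 2. *There are absolute constants $c,C>0$ such that the following holds for every $H\ge C$, every $T\ge1$ and every algorithm. In each case below, there is an instance satisfying Assumption 1 with $S\le e^{CH}$, a fixed initial state, and transition probabilities known to the algorithm.*

*(a) For $K=2$,*

$$\mathbb E[\mathrm{Regret}(T)]\ge c\min\Big\{T,\ \exp\big(e^{c\sqrt{\log H}}\big)\sqrt T\Big\}.$$

*(b) For some $K\in[H,e^H]$ depending only on $H$,*

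$$\mathbb E[\mathrm{Regret}(T)]\ge c\min\Big\{T/K,\ K^{H^{1/35}}\sqrt T\Big\}.$$

*If $T\ge e^{CH}$, these instances also have $Q_h^*(x,a)$ nondecreasing in $x$ for all $h$ and $a$.*

The last statement shows that adding monotone values, so that higher states are always worse, does not restore a $\mathrm{poly}(H,\log S,\log T)\sqrt T$ bound.

We describe the construction using rewards. Start with a binary tree that has one rewarded leaf $\omega$. At each depth, the action matters at only one node, so Assumption 1 fails. To restore it, we make the nodes on the right prefer action 1 and those on the left prefer action 0.

These added preferences must be backed by later rewards, which could reveal $\omega$. We back them by starting another search for the same leaf with half the reward at stake. A code keeps the added preferences small enough for this to work. Local decoding keeps the number of different searches small.

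### 4.1. The Code

Fix integers $n\ge2$ and $k\ge1$, and put $D=\binom{n+k-1}{k}$. Let $m$ be the smallest power of two with $m\ge16k^2D^4$. Let $\mathbb F$ be the field with $m$ elements, and let $N=m^n$.

The homogeneous polynomials of degree $k$ in $n$ variables form a space of dimension $D$. Since $k<m$, no nonzero member vanishes on all of $\mathbb F^n$. Hence there are points $v_1,\dots,v_D$ and members $f_1,\dots,f_D$ with $f_i(v_j)=\mathbf 1\{i=j\}$. For a binary string $y$ of length at most $D$, set $f_y=\sum_{i\le|y|}y_if_i$.

For $i\le|y|$, the coefficient of $s^k$ in $f_y(u+sv_i)$ is $f_y(v_i)=y_i$. Thus, for strings of equal length,

$$y_i\ne y_i'\ \Longrightarrow\ f_y\text{ and }f_{y'}\text{ agree on at most }k\text{ points of each line in direction }v_i.\tag{3}$$

The unknown parameter is $\omega\in\{0,1\}^D$. Write $\omega_{\le j}$ for its first $j$ bits, and $\mathbf 1_y(\omega)$ for the indicator that $y$ is a prefix of $\omega$. For $y\in\{0,1\}^D$, let $y^{(i)}=(y_1,\dots,y_{i-1},1-y_i)$. Then

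$$\mathbf 1_y+\sum_{i=1}^D\mathbf 1_{y^{(i)}}=1.\tag{4}$$

Let $\Psi$ consist of the zero function and all functions

$$\omega\mapsto\operatorname{clip}_{[-1,1]}\Big(\frac1k\sum_{u\in\mathcal L}\chi(u)\,\mathbf 1\{f_{\omega_{\le j}}(u)=q(u)\}\Big).\tag{5}$$

Here $j\in[D]$, $\mathcal L$ is a line in one of the directions $v_i$, and $q$ is a polynomial of degree at most $k$ on $\mathcal L$. The vector $\chi\in\{-1,1\}^{\mathcal L}$ is a row of a fixed $m\times m$ Hadamard matrix, or the negative of a row. The set $\Psi$ is symmetric, and $|\Psi|\le1+2D^2m^{n+k+1}\le m^{n+k+2}$.

LEMMA 4. *Let $y\in\{0,1\}^D$ and $\alpha_{i,j,u}\in\{0,1\}$, and define*

$$W(\omega)=\frac1N\sum_{1\le i\le j\le D}\ \sum_{u\in\mathbb F^n}\alpha_{i,j,u}\,\mathbf 1_{y^{(i)}}(\omega)\,\mathbf 1\{f_{\omega_{\le j}}(u)=f_{y_{\le j}}(u)\}.$$

*Then there are $\bar\psi_1,\dots,\bar\psi_D\in\operatorname{conv}\Psi$ such that $\sum_i\mathbf 1_{y^{(i)}}\bar\psi_i=-4DW$.*

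### 4.2. The Hard Instances

We first define an auxiliary reward problem $\mathcal M_\omega$ with actions $\{0,1\}$. Its state is the history of actions and random draws.

There are $D$ phases, indexed by $e=0,\dots,D-1$. Phase $e$ has weight $w=w_e=2^{-e}/4$. Each phase starts with a binary string $y$, a function $\psi\in\Psi$, and the function $W=0$ on $\{0,1\}^D$. The first phase starts with the empty string and $\psi=0$.

**Voting.** For each $j=0,\dots,D-1$, there are $N$ stages, one for each $u\in\mathbb F^n$. They give no reward. If $|y|>j$, they are idle and the actions have no effect. Otherwise $|y|=j$, and action $a$ counts as a vote for the bit $a$. It also adds $1/N$ to $W$ on the set

$$\begin{cases}\{\omega':\ f_{\omega'_{\le j}}(u)=f_y(u),\ \omega'_{\le j}<y\},&a=0,\\[2pt]\{\omega':\ f_{\omega'_{\le j}}(u)=f_y(u),\ \omega'_{\le j}>y\},&a=1,\end{cases}\tag{6}$$

where strings are compared lexicographically. After the $N$th vote, one vote is drawn uniformly and its bit is appended to $y$.

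**Settlement.** Now $|y|=D$. One further stage, whose action has no effect, gives reward

$$w\Big(1+\psi(\omega)+\frac1{2D}\Big)\mathbf 1_y(\omega)-\frac w{2D}.\tag{7}$$In (6), the lexicographic condition says that $\omega'$ extends some $y^{(i)}$ with $i\le j$ and $y_i\ne a$. Hence $W$ has the form in Lemma 4. Draw $i\in[D]$ uniformly, and then draw $\psi'\in\Psi$ from a distribution with mean $\bar\psi_i$. The next phase starts from $(y^{(i)},\psi')$.

After the last phase, a final stage gives reward $w_D(1+\psi(\omega))\mathbf 1_y(\omega)$, where $w_D=2^{-D}/4$. The horizon is $H_0=D(DN+1)+1$. The transition probabilities do not depend on $\omega$.

Let $\Delta^\omega(x)$ be the optimal value of action 1 minus that of action 0 at state $x$, and let $r_h^\omega$ be the reward.

LEMMA 5. *The problems $\mathcal M_\omega$ have $e^{O(H_0)}$ states, rewards in $[-1,1]$, and the following properties.*

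*(i) The states at each stage can be divided into at most $R=m^{n+k+4}$ totally ordered classes, independently of $\omega$. For every $\omega$, the function $\Delta^\omega$ takes values in $[-1,1]$ and is nondecreasing on each class.*

*(ii) At each of the first $N$ stages, the action different from $\omega_1$ has gap $1/(4N)$.*

*(iii) There is a reward function $r^0$, independent of $\omega$ and with values in $[-1,1]$, such that along every trajectory the average of $\sum_h(r_h^\omega-r_h^0)^2$ over uniform $\omega$ is at most $2^{-D}$.*

Appendix G merges the $R$ classes into one order by using either more stages or more actions.

## 5. Conclusion

Decreasing differences of $Q^*$ is much more useful for learning than monotonicity of the optimal policy, but it does not make the horizon cost polynomial. For two actions, the logarithm of the coefficient of $\sqrt T$ lies between $e^{\Omega(\sqrt{\log H})}$ and $\widetilde O(\sqrt H)$. This holds when $\log S$ and $\log T$ are sufficiently large polynomials in $H$. Closing this gap, and finding an efficient algorithm, remain open.

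Our lower bound concerns the property of $Q^*$ itself. It does not cover stronger sufficient conditions on the model primitives, such as stochastically monotone and supermodular transitions. A polynomial guarantee for such a model must use more than decreasing differences of $Q^*$.

## References

Agrawal S, Jia R (2022) Learning in structured MDPs with convex cost functions: Improved regret bounds for inventory management. *Oper. Res.* 70(3).

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1).

Bagnell JA, Kakade S, Ng AY, Schneider J (2003) Policy search by dynamic programming. *NeurIPS*.

Beaver D, Feigenbaum J (1990) Hiding instances in multioracle queries. *STACS*.

Bubeck S, Dekel O, Koren T, Peres Y (2015) Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.

Djonin DV, Krishnamurthy V (2007) Q-learning algorithms for constrained Markov decision processes with randomized monotone policies: Application to MIMO transmission control. *IEEE Trans. Signal Process.* 55(5).

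Gong EXY, Johnson M (n.d.) How not to overpackage: AI for sustainability in HelloFresh's service supply chain. Manuscript.

Gong XY, Simchi-Levi D (2024) Bandits atop reinforcement learning: Tackling online inventory models with cyclic demands. *Management Sci.* 70(9).

Jia Z, Li G, Rakhlin A, Sekhari A, Srebro N (2023) When is agnostic reinforcement learning statistically tractable? *NeurIPS*.

Jiang DR, Powell WB (2015) An approximate dynamic programming algorithm for monotone value functions. *Oper. Res.* 63(6).

Jin C, Liu Q, Miryoosefi S (2021) Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.

Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning. *ICML*.

Katz J, Trevisan L (2000) On the efficiency of local decoding procedures for error-correcting codes. *STOC*.

Kearns M, Mansour Y, Ng AY (1999) Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.

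Krishnamurthy A, Agarwal A, Langford J (2016) PAC reinforcement learning with rich observations. *NeurIPS*.

Ng AY, Harada D, Russell S (1999) Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*.

Puterman ML (1994) *Markov Decision Processes* (Wiley).

Russo D, Van Roy B (2016) An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.* 17.

Serfozo RF (1976) Monotone optimal policies for Markov decision processes. *Math. Programming Stud.* 6.

Topkis DM (1978) Minimizing a submodular function on a lattice. *Oper. Res.* 26(2).

Weisz G, Amortila P, Szepesvári C (2021) Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.

Xie T, Foster DJ, Bai Y, Jiang N, Kakade SM (2023) The role of coverage in online reinforcement learning. *ICLR*.

Zhang Z, Agrawal S, Lobel I, Sinclair SR, Yu CL (2025) Reinforcement learning in MDPs with information-ordered policies. arXiv:2508.03904.

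## Appendix A: Proof of Lemma 1

*Proof of Lemma 1* Let $x<x'$ and $a<b=\pi_h^*(x)$. Since $b$ is the smallest minimizer at $x$, Assumption 1 gives

$$Q_h^*(x',a)-Q_h^*(x',b)\ge Q_h^*(x,a)-Q_h^*(x,b)=g_h(x,a)>0.$$

Thus no $a<b$ is optimal at $x'$, so $\pi_h^*$ is nondecreasing. The display also gives $g_h^+(x',a)\ge g_h^+(x,a)$ when $a<\pi_h^*(x)$. For all other $a$, we have $g_h^+(x,a)=0$.

Now let $a>b'=\pi_h^*(x')$. Then $\pi_h^*(x)<a$, and

$$g_h^-(x,a)\ge Q_h^*(x,a)-Q_h^*(x,b')\ge Q_h^*(x',a)-Q_h^*(x',b')=g_h^-(x',a).$$

For all other $a$, we have $g_h^-(x',a)=0$. □

## Appendix B: Proof of Lemma 2

*Proof of Lemma 2* Write $J=[l,u]$. For $k\in[L]$, let $s_k$ be the largest $s\in J$ for which some plausible policy has $\bar P^\pi(x_h\in[s,u])\ge2^{-k}$. Let $\pi_k$ be such a policy. If there is no such $s$, choose any plausible policy.

Fix $s\in J$ and a plausible $\pi$, and put $\rho=\bar P^\pi(x_h\in[s,u])$. If $\rho\ge2^{-L}$, take the least $k\ge1$ with $2^{-k}\le\rho$. Then $s_k\ge s$, so

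$$\bar P^{\pi_k}(x_h\in[s,u])\ge2^{-k}\ge\rho/2.$$

In all cases, therefore, $\rho\le2\sum_k\bar P^{\pi_k}(x_h\in[s,u])+2^{-L}$.

On $J$, the function $f$ is a nonnegative combination of indicators of intervals $[s,u]$, with total weight at most $H$. Summing proves the claim. Reversing the state order handles nonincreasing $f$. □

## Appendix C: Proof of Lemma 3

*Proof of Lemma 3* For each nonempty $J_{h,a}$, the set $\{y\in G_{h+1}:u_{h,a}(y)\ge u_{h,a}\}$ has mass at least $\delta$. It therefore contains a summary $y$ with $d(y)\le\eta/\sqrt\delta$. Choose one, and call it the *upper witness* for $(h,a)$. Choose a lower witness in the same way.

Let $\mathcal C$ consist of $z$ and all the witnesses. Put $d_*=\max_{y\in\mathcal C}d(y)\le d(z)+\eta/\sqrt\delta$ and $\Lambda=2HLK^{B+1}$.

Consider a policy $\sigma$ that follows a roll-in before its stage, uses plausible actions until the end of that block, and then follows $\pi^0$. The probability of a trajectory is the product of an environment factor and a policy factor. The policy factor of $\sigma$ is at most $\Lambda$ times that of $\nu$. Hence

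$$\mathrm{TV}(P_y^\sigma,\bar P^\sigma)\le\Lambda d_*\qquad\text{for all }y\in\mathcal C.\tag{8}$$

Let $h_j$ be the first stage of block $j$, and define

$$U_j^y=\sum_{h\ge h_j}\hat g_h^y(x_h,a_h),\qquad e_j=\max_{y\in\mathcal C\cap G_{h_j}}\ \sup_{\pi\text{ plausible}}\bar{\mathbb E}^\pi U_j^y.$$

After the last block, set $h_j=H+1$, so that $e_j=0$. We bound $e_j$ in terms of $e_{j+1}$.

Fix $y\in\mathcal C\cap G_{h_j}$, a stage $h$ in block $j$, and an action $a$ with $J=J_{h,a}$ nonempty. Let $y'$ be the upper witness for $(h,a)$. Both $y$ and $y'$ belong to $G_{h_{j+1}}$. Let $\pi_k$ be one of the corresponding roll-ins for nondecreasing functions. Define

$$\mathcal E=\{x_h\in J,\ \pi_h^y(x_h)>a\},\qquad X=\hat g_h^{y,+}(x_h,a)\mathbf 1\{x_h\in J\}.$$

We compare two policies. Both follow $\pi_k$ before stage $h$ and $\pi^0$ after block $j$.

- Policy $\sigma$ follows $\pi^y$ from stage $h$ to the end of the block.
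- Policy $\sigma'$ does the same outside $\mathcal E$. On $\mathcal E$, it plays $a$ and then follows $\pi^{y'}$ to the end of the block.

Both are plausible, because $y\in G_h$ and $y'\in G_{h+1}$. Both satisfy (8). Write $C_y$ for expected penalty given $Z=y$.

Apply (1) to an instance with summary $y$. The gaps before stage $h$ cancel, and $\sigma$ has zero gap in the rest of the block. Averaging over these instances and using (2),

$$C_y(\sigma')-C_y(\sigma)\ge\mathbb E_y^{\sigma'}X-2\,\mathbb E_y^\sigma U_{j+1}^y-H^22^{-L}.\tag{9}$$

Next apply (1) to an instance with summary $y'$. The gaps before stage $h$, and all gaps outside $\mathcal E$, cancel. In this instance, $a$ is optimal at the state $u_{h,a}(y')\ge u_{h,a}$. By Assumption 1, it is no worse than any larger action at every state of $J$. Thus, on $\mathcal E$, the stage-$h$ gap of $\sigma'$ is at most that of $\sigma$. The remaining gaps of $\sigma'$ in the block are zero on $\mathcal E$. Therefore

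$$C_{y'}(\sigma')-C_{y'}(\sigma)\le2\,\mathbb E_{y'}^{\sigma'}U_{j+1}^{y'}+H^22^{-L}.\tag{10}$$

Every random variable in (9) and (10) takes values in $[0,H^2]$. By (8), replacing an expectation by the corresponding one under $\bar P$ changes it by at most $H^2\Lambda d_*$. After these replacements, the two left sides coincide. Since $\sigma'$ and $\pi_k$ give $x_h$ the same law,

$$\bar{\mathbb E}^{\pi_k}X\le4e_{j+1}+9H^2\Lambda d_*+2H^22^{-L}.\tag{11}$$

The lower witness gives the same bound for $\hat g_h^{y,-}$ and the roll-ins for nonincreasing functions.

Under any plausible policy,

$$\hat g_h^y(x_h,a_h)\le\sum_a\big(\hat g_h^{y,+}(x_h,a)+\hat g_h^{y,-}(x_h,a)\big)\mathbf 1\{x_h\in J_{h,a}\}.$$

Apply Lemmas 1 and 2 and Equation (11) to the at most $2BK$ terms from block $j$. This gives

$$\begin{aligned}e_j&\le e_{j+1}+2BK\Big[2L\big(4e_{j+1}+9H^2\Lambda d_*+2H^22^{-L}\big)+H2^{-L}\Big]\\&\le17BKL\Big[e_{j+1}+3H^2\Lambda(d_*+2^{-L})\Big].\end{aligned}$$

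Iterating over the blocks yields

$$F(z)\le e_1\le6H^2\Lambda(17BKL)^{\lceil H/B\rceil}(d_*+2^{-L})=\Gamma(d_*+2^{-L}).\qquad\square$$

## Appendix D: Proof of Theorem 1

*Proof of Theorem 1* The learner may replace each penalty by a Bernoulli variable with that mean, which leaves $Q^*$ unchanged. It then has finitely many deterministic strategies. By the minimax theorem, it suffices to bound the Bayesian regret for every finitely supported prior over pairs consisting of a decision process and an initial-state sequence.

Use the learner of Section 3.2, and fix an episode. Write $\nu_i,d_i,\eta_i,F_i$ and $G^i$ for $\nu,d,\eta,F$ and $G_1$ at $\delta=\delta_i$. Both $G^i$ and $F_i$ are nondecreasing in $i$. Also, $\mu(G^i)\ge1-2^{-i-1}$ and $2^{-i}\le p_i\le2^{1-i}$.

The conditional mutual information between $Z$ and the episode's observations, including $i$, is

$$I=\sum_ip_i\sum_z\mu(z)\,D_{\mathrm{KL}}(P_z^{\nu_i}\|\bar P^{\nu_i}).$$

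Pinsker's inequality gives $\sum_ip_i\eta_i^2\le I$, and hence $\eta_i\le2^{i/2}\sqrt I$. By (1) and (2), the conditional regret in this episode is at most

$$2\sum_ip_i\,\mathbb E_\mu F_i+2H^2\sqrt I+H^22^{-L}.\tag{12}$$

For $z\in G^L$, let $i(z)$ be the least $i$ with $z\in G^i$. Define $c_i(z)=\mathbf 1\{i(z)=i\}+p_i$, where the indicator is zero outside $G^L$. For $z\in G^L$, monotonicity of $F_i$ and Lemma 3 give

$$\begin{aligned}\sum_ip_iF_i(z)&\le F_{i(z)}(z)+\sum_{i>i(z)}p_iF_i(z)\\&\le\Gamma\sum_ic_i(z)\Big(d_i(z)+\frac{\eta_i}{\sqrt{\delta_i}}+2^{-L}\Big).\end{aligned}$$

Since $\mu(i(z)=i)\le2^{1-i}$, we have $\mathbb E_\mu c_i\le2^{2-i}$ and $(\mathbb E_\mu c_i^2)^{1/2}\le2^{(3-i)/2}$. The Cauchy–Schwarz inequality and the bound on $\eta_i$ now give

$$\mathbb E_\mu[c_id_i]\le3\sqrt I,\qquad\mathbb E_\mu[c_i]\,\frac{\eta_i}{\sqrt{\delta_i}}\le8\sqrt{HKI}.$$

Moreover, $\sum_ic_i\le2$. The complement of $G^L$ has mass at most $2^{-L}$, and $F_i\le H^2$. Thus (12) is at most

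$$24\Gamma L\sqrt{HKI}+7\Gamma2^{-L}.$$

By the chain rule, the expected sum of $I$ over all episodes is at most the entropy of $Z$. The Bayesian regret is therefore at most

$$24\Gamma L\sqrt{HKT\cdot3HKL\log(S+1)}+7\Gamma.$$

Substituting $\Gamma$ proves the theorem. □

## Appendix E: Proof of Lemma 4

*Proof of Lemma 4* Fix $i\le j$ and a line $\mathcal L$ in direction $v_i$. Expand $(\alpha_{i,j,u})_{u\in\mathcal L}=\sum_\chi c_\chi\chi$ in the $m$ Hadamard rows. Orthogonality gives $\sum_\chi c_\chi^2\le1$, so $\sum_\chi|c_\chi|\le\sqrt m$.

Let $\psi_\chi$ be the function (5), with $q$ the restriction of $f_{y_{\le j}}$ to $\mathcal L$. If $\omega$ extends $y^{(i)}$, then (3) shows that at most $k$ indicators in (5) are nonzero. No clipping occurs, and so

$$\frac1m\sum_{u\in\mathcal L}\alpha_{i,j,u}\mathbf 1\{f_{\omega_{\le j}}(u)=f_{y_{\le j}}(u)\}=\frac km\sum_\chi c_\chi\psi_\chi(\omega).$$

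The right side belongs to $(k/\sqrt m)\operatorname{conv}\Psi$, because $\Psi$ is symmetric and contains zero.

Average over the $N/m$ parallel lines in direction $v_i$, and sum over the at most $D$ values of $j$. On the extensions of $y^{(i)}$, the function $W$ then agrees with an element of

$$\frac{Dk}{\sqrt m}\operatorname{conv}\Psi\subseteq\frac1{4D}\operatorname{conv}\Psi.$$

Multiplying this element by $-4D$ defines $\bar\psi_i$. These sets of extensions are disjoint for different $i$, and $W$ vanishes outside their union. □

## Appendix F: Proof of Lemma 5

*Proof of Lemma 5* We compute the optimal value by backward induction. At a voting state with $|y|=j$, let $n_b$ be the number of votes cast so far for $b$ as bit $j+1$. We claim that the optimal value is

$$w(1+\psi(\omega))\,\mathbf 1_y(\omega)\Big(1-\frac{n_{1-\omega_{j+1}}}N\Big)-2wW(\omega).\tag{13}$$

At all other states, the claim is the same formula with the factor containing $n_{1-\omega_{j+1}}$ omitted. In particular, the value at the start of a phase is $w(1+\psi)\mathbf 1_y$.

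The claim holds at the final stage, where $w=w_D$ and $W=0$. It passes unchanged through idle stages.

At a settlement, Equation (4) and Lemma 4 show that the expected continuation value is

$$\frac1D\sum_i\frac w2\mathbf 1_{y^{(i)}}(1+\bar\psi_i)=\frac w{2D}(1-\mathbf 1_y)-2wW.$$

Adding the reward (7) gives $w(1+\psi)\mathbf 1_y-2wW$, as claimed.

After all $N$ votes, the appended bit equals $\omega_{j+1}$ with probability $1-n_{1-\omega_{j+1}}/N$. Thus the expected value after appending it is (13).

It remains to check a single vote $a$. If $\omega$ extends $y$, the vote lowers (13) by $w(1+\psi(\omega))/N$ when $a\ne\omega_{j+1}$, and by zero otherwise. If $\omega$ does not extend $y$, it lowers (13) by $2w/N$ when $\omega$ belongs to the set (6), and by zero otherwise. These decreases are nonnegative, and at least one action has decrease zero. This verifies the Bellman equation and proves the claim.

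The same computation shows that, at voting stage $u$,

$$\Delta^\omega=\frac wN\,\mathbf 1\{f_{\omega_{\le j}}(u)=f_y(u)\}\cdot\begin{cases}-2,&y<\omega_{\le j},\\(1+\psi(\omega))(2\omega_{j+1}-1),&y=\omega_{\le j},\\2,&y>\omega_{\le j}.\end{cases}\tag{14}$$

Group the voting states at this stage by $(\psi,f_y(u))$. Order each class by $y$, breaking ties arbitrarily. For fixed $\omega$, the indicator in (14) is constant on a class, and the middle entry is a fixed number in $[-2,2]$. Hence $\Delta^\omega$ is nondecreasing on the class. All nonvoting states have $\Delta^\omega=0$ and form one more class. There are at most $m|\Psi|+1\le R$ classes, which proves (i).

Taking $j=0$, $\psi=0$ and $w=1/4$ in (14) proves (ii).

For (iii), let $r^0$ keep only the terms $-w/(2D)$ in (7). At a settlement, $r^\omega-r^0$ is at most $3w_e$ in absolute value and is nonzero for at most one $\omega$. At the final stage it is at most $2w_D$. The required average is therefore at most

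$$2^{-D}\sum_e9w_e^2+4w_D^2\le2^{-D}.$$

The reward bounds follow from $w\le1/4$. Finally, a phase has at most $2^{DN+D+1}D|\Psi|$ histories. Since $n+k+3\le4D$, we have $\log(D|\Psi|)=O(DN)$. The total number of states is thus $e^{O(H_0)}$. □

## Appendix G: Proof of Theorem 2

*Proof of Theorem 2* We first merge the classes of Lemma 5, which we label by $\tau\in[R]$. There are two ways to do so.

*Using more stages.* Replace each stage by $R$ substages. A state of class $\tau$ takes its original action at substage $\tau$, and the process waits at the other substages. While waiting, both actions have the same transition, action 1 gives reward 0, and action 0 gives reward $-1$. Optimal values are unchanged.

At each substage, order the acting states as in their class, and place all waiting states above them. Waiting states have $\Delta^\omega=1$, so $\Delta^\omega$ is nondecreasing on the whole state space. This gives $K=2$ and horizon $RH_0$.

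*Using more actions.* Take $K=2R$. At a state of class $\tau$, actions $a\le2\tau-1$ act as the original action 0, and actions $a\ge2\tau$ act as action 1. Subtract from the reward the distance from $a$ to $\{2\tau-1,2\tau\}$. Optimal values are again unchanged.

Order the states first by class and then within classes. The optimal value of action $a+1$ minus that of action $a$ is

$$\begin{cases}-1,&2\tau-1<a,\\\Delta^\omega,&2\tau-1=a,\\1,&2\tau-1>a.\end{cases}$$

For each fixed $a$, this is nondecreasing in the state. The horizon remains $H_0$.

In both cases rewards lie in $[-K,K]$. We may add dummy final stages to reach any larger horizon $H$. We may also add unreachable copies of the top state so that all stages have $S=e^{O(H)}$ states.

*Conversion to penalties.* Set

$$\lambda=\min\Big\{\frac1{4K},\ \frac1{10}\sqrt{2^D/T}\Big\}.$$

Let $\Phi_h(x)=x/(8S)$ for $h\le H$, and let $\Phi_{H+1}=0$. Use Bernoulli penalties, independent of the next state, with means

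$$\frac12-\lambda r_h^\omega(x,a)+\Phi_h(x)-\mathbb E[\Phi_{h+1}(x_{h+1})\mid x,a]\ \in\Big[\frac18,\frac78\Big].$$

The terms involving $\Phi$ telescope, as in reward shaping (Ng et al. 1999). If $Q^\omega$ is the optimal action-value function of the merged reward problem, then

$$Q_h^*(x,a)=\frac{H-h+1}2-\lambda Q_h^\omega(x,a)+\Phi_h(x).$$

Hence Assumption 1 holds. Since $|Q^\omega|\le KH$, the function $Q_h^*(\cdot,a)$ is nondecreasing when $\lambda\le1/(16KHS)$. This is the case when $T\ge3\cdot2^D(KHS)^2$.

*Information bound.* Let $\mathbb P_\omega$ be the law of the full interaction, and let $\mathbb P_0$ be its law when $r^\omega$ is replaced by $r^0$. For Bernoulli means $p,q\in[1/8,7/8]$, the KL divergence is at most $10(p-q)^2$. The chain rule and Lemma 5(iii) give

$$2^{-D}\sum_\omega D_{\mathrm{KL}}(\mathbb P_0\|\mathbb P_\omega)\le10\lambda^2T2^{-D}\le\frac1{10}.$$

By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(\mathbb P_0,\mathbb P_\omega)$ is at most $1/4$.

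Consider the first $N$ votes of each episode. Let $Y_\omega\in[0,1]$ be the fraction of these $NT$ votes that differ from $\omega_1$. The average of $\mathbb E_0Y_\omega$ over $\omega$ is $1/2$. The average of $\mathbb E_\omega Y_\omega$ is therefore at least $1/4$. By Lemma 5(ii), each such vote has gap at least $\lambda/(4N)$. Equation (1) now shows that some $\omega$ has

$$\mathbb E_\omega[\mathrm{Regret}(T)]\ge\frac{\lambda T}{16}\ge\frac1{160}\min\Big\{\frac TK,\ 2^{D/2}\sqrt T\Big\}.\tag{15}$$

*Choice of parameters.* For (a), take $n=k+1$ and use more stages. Then $2^k\le D\le4^k$, so $\log m=O(k)$ and $RH_0=e^{O(k^2)}$. For large $H$, we can choose $k=\Omega(\sqrt{\log H})$ with $RH_0\le H$. Then $2^{D/2}\ge\exp(e^{c\sqrt{\log H}})$, and (15) proves (a).

For (b), take $n=3$ and use more actions. Then $D=\Theta(k^2)$, $m=\Theta(k^{10})$ and $H_0=\Theta(k^{34})$. Choose $k=\Theta(H^{1/34})$ with $H_0\le H$. The number of actions is $K=2m^{k+7}=e^{\Theta(k\log k)}$, which lies in $[H,e^H]$ for large $H$. Also,

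$$2^{D/2}=K^{\Omega(k/\log k)}\ge K^{H^{1/35}}$$

for large $H$. Equation (15) proves (b).

In both cases $D\le H$ and $3\cdot2^D(KHS)^2=e^{O(H)}$, which proves the final statement of the theorem. □
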